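# Oracle complexities of exact ε-stationarity for nonsmooth manifold optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complexity results for minimizing $f(x)+h(\mathcal Ax)$ over a compact submanifold use a relaxed KKT condition, in which the subgradient of $h$ is taken near $\mathcal Ax$ instead of at $\mathcal Ax$. We determine when this relaxation can be dropped, given gradients of $f$ and proximal maps of $h$. Reversing the primal step of the classical augmented Lagrangian method yields a relaxed $\epsilon$-KKT point in $\mathcal O(\epsilon^{-2})$ oracle calls for every fixed penalty parameter. This improves the known $\mathcal O(\epsilon^{-3})$ bound and is optimal. Without the relaxation, the complexity on $d$-dimensional manifolds is $\Theta(\epsilon^{-2})$ for randomized algorithms and $\Theta(d\epsilon^{-2})$ for deterministic ones, with lower bounds attained on high-dimensional spheres. In the stochastic setting, $\mathcal O(\epsilon^{-3})$ samples suffice. These are ascent methods, and for the unrelaxed condition this is unavoidable: on every compact submanifold, no algorithm that stops in finite time can guarantee that condition together with a nonincrease of the objective.

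## 1. Introduction

We consider the composite problem

$$\min_{x\in\mathcal M}\ \varphi(x):=f(x)+h(\mathcal Ax),\tag{1.1}$$

where $\mathcal M\subset\mathbb R^n$ is a compact submanifold, $f$ is smooth, $\mathcal A:\mathbb R^n\to\mathbb R^m$ is linear, and $h$ is convex and Lipschitz continuous. Sparse principal component analysis and sparse canonical correlation analysis are standard examples. With $P_x$ denoting the projection onto the tangent space, the Riemannian subdifferential of $\varphi$ is

$$S(x):=\{P_x(\nabla f(x)+\mathcal A^*\zeta):\ \zeta\in\partial h(\mathcal Ax)\}.$$

We call $x\in\mathcal M$ an *exact $\epsilon$-stationary point* if $\operatorname{dist}(0,S(x))\le\epsilon$.

Deng, Hu, Wu and Wen [8] begin with this notion and set it aside as unattainable in finite time, referring to Zhang et al. [21]. They allow instead $\zeta\in\partial h(y)$ with $\|\mathcal Ax-y\|\le\epsilon$. For the relaxed notion they prove complexities of $\mathcal O(\epsilon^{-3})$ in the deterministic setting and $\tilde{\mathcal O}(\epsilon^{-3.5})$ in the stochastic setting.

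However, the result of [21] concerns general Lipschitz functions. For the composite problem on $\mathbb R^n$ with $\mathcal A=I$, the proximal gradient method does return exact $\epsilon$-stationary points. The difficulty in (1.1) is different: a proximal call reveals a subgradient at a point that depends on $h$, and this point usually misses $\mathcal A(\mathcal M)$. This leads to the following question:

*Can gradient and proximal calls produce an exact $\epsilon$-stationary point of (1.1), and at what cost?*

The answer depends on whether the objective is allowed to increase, a restriction that neither notion imposes. Our contributions are as follows.

- **The relaxed notion.** The method **ManALA** combines the classical multiplier update with one Riemannian gradient *ascent* step. For any fixed penalty, it finds an $\epsilon$-KKT point in $\mathcal O(\epsilon^{-2})$ calls under the assumptions of [8] (Theorem 3.5). This order is optimal (Theorem 5.2(a)).
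- **The exact notion.** The method **ExManALA** finds an exact $\epsilon$-stationary point in $\mathcal O(\epsilon^{-2})$ calls with randomization, and in $\mathcal O(d\epsilon^{-2})$ calls without it, where $d=\dim\mathcal M$ (Theorem 4.5). Both bounds are tight, with no logarithmic gap (Theorem 5.2). A stochastic version uses $\mathcal O(\epsilon^{-3})$ samples and $\mathcal O(\epsilon^{-2})$ proximal calls (Theorem 4.6).
- **The exact notion with descent.** On every compact submanifold, no finite algorithm, even a randomized one, can guarantee an exact $\frac14$-stationary point with $\varphi(x)\le\varphi(x^0)$ (Theorem 5.3).

Our methods do not replace descent methods as tools for minimization. They show that the usual criteria have lower complexity than the known bounds suggest, and Theorem 5.3 shows that the relaxation in [8] is necessary once descent is required.

### 1.1. Related works

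Smoothing and augmented Lagrangian methods attain $\mathcal O(\epsilon^{-3})$ for the relaxed notion [2, 8], and the same order is now known in the stochastic setting; see [20]. The manifold proximal gradient method [7] takes $\mathcal O(\epsilon^{-2})$ outer iterations, each of which solves a nonsmooth subproblem. Si, Deng and Huang [19] obtain $\mathcal O(\epsilon^{-2})$ for $\mathcal A=I$ under a compatibility condition between $h$ and the normal spaces of $\mathcal M$. In Euclidean space, Li et al. [16] attain $\mathcal O(\epsilon^{-5/2})$ with a constant penalty. This order is optimal for game stationarity in nonconvex-concave minimax problems [18]. That lower bound does not conflict with our results, since it is stated for convex domains and in terms of the gap to the infimum. Our bounds use the gap to the maximum, which is at most the oscillation of $\varphi$ on $\mathcal M$. The oscillation also enters the constants of [8].

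It is well known that convex functions can be increased by simple subgradient steps. This underlies the generalized power method [12] and descent methods for upper-$C^2$ functions on manifolds [13], which assume subgradients at prescribed points. Random perturbations are used to avoid kinks in gradient sampling [5] and in the perturbed DC algorithm [10]. Our deterministic search can be viewed as a finite, quantitative version of Nesterov's lexicographic differentiation [17]. In the stochastic setting we use the estimator and normalized steps of SPIDER [9].

Our hard instances build on the chain functions and random rotations of Carmon et al. [6], and Theorem 5.2(a) adapts their argument to the sphere. A gap between deterministic and randomized algorithms is known for Goldstein stationarity of general Lipschitz functions [11, 14]. Nested scales are used to hide a minimizer from a local oracle in [15]. Theorems 5.2(b) and 5.3 concern convex $h$ and the proximal oracle, which is not local and can land exactly on a kink. Table 1 compares the results.

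**Table 1.** Complexity results for (1.1).

| Reference | Setting | Criterion | Complexity |
|---|---|---|---|
| [2, 8] | compact submanifold | relaxed | $\mathcal O(\epsilon^{-3})$ |
| [16] | Euclidean space | relaxed | $\mathcal O(\epsilon^{-5/2})$ |
| [19] | $\mathcal A=I$, compatible $h$ | relaxed | $\mathcal O(\epsilon^{-2})$ |
| [20] | stochastic | relaxed | $\mathcal O(\epsilon^{-3})$ samples and iterations |
| **this paper** | compact submanifold | relaxed | $\Theta(\epsilon^{-2})$ |
| | randomized algorithms | exact | $\Theta(\epsilon^{-2})$ |
| | deterministic algorithms | exact | $\Theta(d\epsilon^{-2})$ |
| | stochastic | exact | $\mathcal O(\epsilon^{-3})$ samples, $\mathcal O(\epsilon^{-2})$ iterations |
| | all algorithms | exact, with descent | infinite |

### 1.2. Notation

We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm, and $\mathbb B(c,r)$ for a closed ball. The Riemannian gradient is $\operatorname{grad}f(x)=P_x\nabla f(x)$. The proximal map is $\operatorname{prox}_{\gamma h}(w)=\arg\min_y\{h(y)+\|y-w\|^2/(2\gamma)\}$.

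## 2. Preliminaries

### 2.1. Riemannian optimization

A retraction is a smooth map $\mathcal R:T\mathcal M\to\mathcal M$ with $\mathcal R_x(0)=x$ and $D\mathcal R_x(0)=\mathrm{id}$.

**Proposition 2.1** ([4, Appendix B]). *If $\mathcal M$ is compact, there are $\alpha\ge1$ and $\beta>0$ such that, for all $x\in\mathcal M$ and $u\in T_x\mathcal M$,*

$$\|\mathcal R_x(u)-x\|\le\alpha\|u\|,\qquad\|\mathcal R_x(u)-x-u\|\le\beta\|u\|^2.$$

On a unit sphere, $\mathcal R_x(u)=(x+u)/\|x+u\|$ has $\alpha=1$ and $\beta=1/2$ in every dimension.

### 2.2. Moreau envelope

The following facts are standard; see, e.g., [3].

**Proposition 2.2.** *Let $h$ be convex and $\ell_h$-Lipschitz, and let $h_\sigma(w)=\min_y\{h(y)+\frac\sigma2\|y-w\|^2\}$ with $\sigma>0$. Then $h_\sigma$ is convex, continuously differentiable and $\ell_h$-Lipschitz, and $h-\ell_h^2/(2\sigma)\le h_\sigma\le h$. For $y=\operatorname{prox}_{h/\sigma}(w)$,*

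$$\nabla h_\sigma(w)=\sigma(w-y)\in\partial h(y),\qquad\|w-y\|\le\ell_h/\sigma.$$

## 3. Augmented Lagrangian ascent method

We work under the assumptions of [8].

**Assumption 3.1.**

1. $\mathcal M\subset\mathbb R^n$ is a compact smooth embedded submanifold without boundary, of dimension $d\ge1$.
2. $\nabla f$ is $\ell_f$-Lipschitz, and $h$ is convex and $\ell_h$-Lipschitz with $\ell_h>0$.

Given an initial point $x^0\in\mathcal M$, we fix positive constants

$$G\ge\max_{\mathcal M}\|\nabla f\|+\|\mathcal A\|\ell_h,\qquad\rho:=\alpha^2\ell_f+2\beta G,\qquad\Delta\ge\max_{\mathcal M}\varphi-\varphi(x^0).$$

We assume $\epsilon\le G$, since otherwise every point is exact $\epsilon$-stationary.

### 3.1. KKT points and the oracle

**Definition 3.2** ([8]). A point $x\in\mathcal M$ is an *$\epsilon$-KKT point* if there are $y,z\in\mathbb R^m$ with

$$\|P_x(\nabla f(x)-\mathcal A^*z)\|\le\epsilon,\qquad\operatorname{dist}(-z,\partial h(y))\le\epsilon,\qquad\|\mathcal Ax-y\|\le\epsilon.$$

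Every exact $\epsilon$-stationary point is an $\epsilon$-KKT point.

**Definition 3.3** (oracle). An algorithm knows $\mathcal M$, $\mathcal R$, $\mathcal A$ and the constants above, and computes with real numbers. An *oracle call* evaluates $\nabla f$ once and $\operatorname{prox}_{\gamma h}$ once, with the arguments and $\gamma>0$ chosen by the algorithm.

Our methods use at most two retractions per call. In the lower bounds, retractions are free and values of $f$ and $h$ may also be queried.

### 3.2. Algorithm

The Lagrangian and the augmented Lagrangian of (1.1) are

$$l(x,y,z)=f(x)+h(y)-\langle z,\mathcal Ax-y\rangle,\qquad\mathcal L_\sigma(x,z)=\min_y\Big\{l(x,y,z)+\frac\sigma2\|\mathcal Ax-y\|^2\Big\}.$$

The upper curvature bound of $\mathcal L_\sigma(\cdot,z)$ grows with $\sigma$, which forces short descent steps in [8]. The lower curvature bound does not depend on $\sigma$.

**Lemma 3.4.** *Suppose that Assumption 3.1 holds. Let $F=f+\tilde h\circ\mathcal A$, where $\tilde h$ is any convex $\ell_h$-Lipschitz function. Let $x\in\mathcal M$, $\zeta\in\partial\tilde h(\mathcal Ax)$ and $g=P_x(\nabla f(x)+\mathcal A^*\zeta)$. Then*

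$$F(\mathcal R_x(u))\ge F(x)+\langle g,u\rangle-\frac\rho2\|u\|^2\qquad\text{for all }u\in T_x\mathcal M.$$

*In particular, $F(\mathcal R_x(g/\rho))\ge F(x)+\|g\|^2/(2\rho)$.*

*Proof.* Let $v=\nabla f(x)+\mathcal A^*\zeta$ and $x'=\mathcal R_x(u)$. Smoothness of $f$ and convexity of $\tilde h$ give $F(x')\ge F(x)+\langle v,x'-x\rangle-\frac{\ell_f}2\|x'-x\|^2$. By Proposition 2.1, $\langle v,x'-x\rangle\ge\langle g,u\rangle-G\beta\|u\|^2$ and $\|x'-x\|\le\alpha\|u\|$. ∎

> **Algorithm 1 (ManALA).** Given $x^0\in\mathcal M$, $z^0=0$ and any $\sigma>0$, for $k=0,1,\dots$:
>
> 1. Set $y^k=\operatorname{prox}_{h/\sigma}(\mathcal Ax^k-z^k/\sigma)$.
> 2. Set $z^{k+1}=z^k-\sigma(\mathcal Ax^k-y^k)$.
> 3. Set $g^k=P_{x^k}(\nabla f(x^k)-\mathcal A^*z^{k+1})$ and $x^{k+1}=\mathcal R_{x^k}(g^k/\rho)$.

Here $g^k=\operatorname{grad}_x\mathcal L_\sigma(x^k,z^k)$. Thus **ManALA** differs from the linearized method of multipliers in the sign of the primal step.

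### 3.3. Convergence analysis of ManALA

**Theorem 3.5** (Oracle complexity of **ManALA**). *Suppose that Assumption 3.1 holds. For every $\sigma>0$,*

$$\sum_{k=0}^\infty\Big(\frac{\|g^k\|^2}{2\rho}+\sigma\|\mathcal Ax^k-y^k\|^2\Big)\le\Delta+\frac{\ell_h^2}\sigma.\tag{3.1}$$

*Hence **ManALA** finds an $\epsilon$-KKT point within $1+\max\{2\rho,\sigma^{-1}\}(\Delta+\ell_h^2/\sigma)\epsilon^{-2}$ oracle calls.*

*Proof.* By Proposition 2.2, $-z^{k+1}\in\partial h(y^k)$. Therefore $\|z^{k+1}\|\le\ell_h$, and $y^k$ minimizes $l(x,\cdot,z^{k+1})$ for every $x$. In particular,

$$E_k:=l(x^k,y^k,z^{k+1})\le l(x^k,\mathcal Ax^k,z^{k+1})=\varphi(x^k).$$

We use in turn the multiplier update, the minimality of $y^k$, and Lemma 3.4 with an affine $\tilde h$:

$$\begin{aligned}E_{k+1}-\sigma\|\mathcal Ax^{k+1}-y^{k+1}\|^2&=l(x^{k+1},y^{k+1},z^{k+1})\\&\ge l(x^{k+1},y^k,z^{k+1})\ge E_k+\frac{\|g^k\|^2}{2\rho}.\end{aligned}$$

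Since $z^0=0$, we have $\|\mathcal Ax^0-y^0\|\le\ell_h/\sigma$, and so

$$E_0-\sigma\|\mathcal Ax^0-y^0\|^2=f(x^0)+h(y^0)\ge\varphi(x^0)-\ell_h^2/\sigma.$$

Summing over $k$ and using $E_k\le\max_{\mathcal M}\varphi$ gives (3.1). If $(x^k,y^k,z^{k+1})$ violates Definition 3.2, the $k$-th term of (3.1) exceeds $\epsilon^2/\max\{2\rho,\sigma^{-1}\}$. ∎

## 4. Exact stationary points

Let $\psi_\sigma:=\mathcal L_\sigma(\cdot,0)=f+h_\sigma\circ\mathcal A$. By Lemma 3.4, ascent on $\psi_\sigma$ does not slow down as $\sigma$ grows. A large penalty alone is not enough, because $\operatorname{grad}\psi_\sigma(x)$ can be far from $S(x)$ when $x$ is close to a kink. We therefore move each iterate slightly before testing it.

### 4.1. Algorithm

For $x\in\mathcal M$ and $u\in T_x\mathcal M$, write $x_u=\mathcal R_x(u)$. Given $\eta\in(0,G]$, let $\kappa=\eta/(2G)$. Choose $r>0$ such that, for all $x\in\mathcal M$ and $\|u\|,\|u'\|\le r$,

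$$2G\|x_u-x_{u'}-(u-u')\|+\ell_f\|x_u-x_{u'}\|^2\le\eta\|u-u'\|,\tag{4.1}$$

$$G\|P_{x_u}-P_x\|\le\eta,\qquad Gr+\tfrac\rho2r^2\le\eta^2/\rho.\tag{4.2}$$

Such an $r$ exists because $\mathcal R$ and $P$ are smooth, $D\mathcal R_x(0)=\mathrm{id}$, and $\mathcal M$ is compact. It depends only on known data.

Let $K=\lfloor256\rho\Delta/\epsilon^2\rfloor+2$, and let $p\in(0,1)$ be a failure probability. We use two sets of parameters:

- **Option I** (randomized): $\eta=p\epsilon/(16dK)$ and $t_0=\kappa r/(2\sqrt d)$.
- **Option II** (deterministic): $\eta=\epsilon/(80\sqrt d)$ and $t_0=(\kappa/4)^{2d}r$.

In both cases the penalty parameter is

$$\sigma=\ell_h^2\max\{128\rho/\epsilon^2,\ 2/(\eta t_0)\}.\tag{4.3}$$

We identify each tangent space with $\mathbb R^d$ through an orthonormal basis $e_1,\dots,e_d$.

> **Algorithm 2 (ExManALA).** For $k=0,1,\dots$:
>
> 1. Choose $u^k\in T_{x^k}\mathcal M$. In **Option I**, draw it uniformly from $[-a,a]^d$ with $a=r/(2\sqrt d)$. In **Option II**, set $u^k=\mathrm{Search}(x^k)$ (Algorithm 3).
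> 2. Set $\tilde x^k=\mathcal R_{x^k}(u^k)$ and $g^k=\operatorname{grad}\psi_\sigma(\tilde x^k)$.
> 3. If $\|g^k\|\le\epsilon/8$, return $\tilde x^k$. Otherwise set $x^{k+1}=\mathcal R_{\tilde x^k}(g^k/\rho)$.

### 4.2. Subproblem solver

Fix $x\in\mathcal M$ and define

$$s(u)=P_x\nabla\psi_\sigma(x_u),\qquad\hat S(u)=\{s(u)\}\cup P_x\big(\nabla f(x_u)+\mathcal A^*\partial h(\mathcal Ax_u)\big).$$

Evaluating $s$ costs one oracle call. The next lemma shows that one evaluation bounds a coordinate of all true subgradients on a small ball nearby.

**Lemma 4.1.** *Let $\|u\|,\|u'\|\le r$, let $e\in T_x\mathcal M$ be a unit vector, and suppose that $\|u-u'-te\|\le\kappa t$ for some $t\ge t_0$. Then*

$$\langle g,e\rangle\ge\langle s(u'),e\rangle-4\eta\qquad\text{for all }g\in\hat S(u).$$

*Proof.* Write $g=P_xv$ with $v=\nabla f(x_u)+\mathcal A^*\zeta$, where $\zeta\in\partial h(\mathcal Ax_u)$ or $\zeta=\nabla h_\sigma(\mathcal Ax_u)$. Let $\zeta'=\nabla h_\sigma(\mathcal Ax_{u'})$ and $v'=\nabla\psi_\sigma(x_{u'})$. The vector $\zeta'$ is a subgradient of $h$ at a point within $\ell_h/\sigma$ of $\mathcal Ax_{u'}$. Monotonicity of $\partial h$ in the first case, and of $\nabla h_\sigma$ in the second, gives

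$$\langle\zeta-\zeta',\mathcal Ax_u-\mathcal Ax_{u'}\rangle\ge-2\ell_h^2/\sigma\ge-\eta t.$$

Hence $\langle v-v',x_u-x_{u'}\rangle\ge-\ell_f\|x_u-x_{u'}\|^2-\eta t$. Since $\|v-v'\|\le2G$ and $\|u-u'\|\le2t$, inequality (4.1) yields $\langle v-v',u-u'\rangle\ge-3\eta t$. Therefore $t\langle v-v',e\rangle\ge-3\eta t-2G\kappa t=-4\eta t$. ∎

For **Option I**, we bound the error $D(x'):=\max_{g\in S(x')}\|g-\operatorname{grad}\psi_\sigma(x')\|$.

**Lemma 4.2.** *Let $a=r/(2\sqrt d)$ and $t_0=\kappa a$. If $u$ is uniform on $[-a,a]^d$, then $\mathbb E\,D(x_u)\le11d\eta$.*

*Proof.* Apply Lemma 4.1 with $e=\pm e_i$ and $u'=u\mp t_0e_i$. The $i$-th coordinate of every element of $\hat S(u)$ lies in the interval

$$[\,s_i(u-t_0e_i)-4\eta,\ s_i(u+t_0e_i)+4\eta\,].$$

Integrate $s_i(u+t_0e_i)-s_i(u-t_0e_i)$ over $u_i\in[-a,a]$. Everything cancels except two integrals over intervals of length $2t_0$, and $|s_i|\le G$. The expected length of the displayed interval is thus at most $2Gt_0/a+8\eta=9\eta$. Hence the expected diameter of $\hat S(u)$ is at most $9d\eta$. By (4.2), replacing $P_x$ with $P_{x_u}$ adds at most $2\eta$. ∎

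For **Option II**, we test one coordinate at a time against an increasing threshold. Each test either bounds that coordinate from above or secures a larger lower bound on it. If many tests are of the second kind, the gradient is large and an ascent step is available. This keeps the total number of tests linear in $d$.

> **Algorithm 3 (Search$(x)$).** Set $\tau=\epsilon/(4\sqrt d)$, $c=0$, $\varrho=r$, $i=1$ and $N=0\in\mathbb Z^d$. While $i\le d$ and $\sum_jN_j<d$:
>
> 1. Evaluate $s(c+\frac\varrho2e_i)$ and $s(c-\frac\varrho2e_i)$.
> 2. If $\omega\,s_i(c+\frac{\omega\varrho}2e_i)>(N_i+1)\tau$ for some $\omega\in\{\pm1\}$, set $N_i\leftarrow N_i+1$ and $c\leftarrow c+\frac{3\omega\varrho}4e_i$. Otherwise set $i\leftarrow i+1$.
> 3. Set $\varrho\leftarrow\kappa\varrho/4$.
>
> Return $u=c$.

**Lemma 4.3.** *With the parameters of **Option II**, Algorithm 3 makes at most $4d$ oracle calls and returns $u$ with $\|u\|\le r$. If $\|\operatorname{grad}\psi_\sigma(x_u)\|\le\epsilon/8$, then every element of $S(x_u)$ has norm at most $\epsilon$.*

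*Proof.* Each pass increases $i$ or $\sum_jN_j$, so there are at most $2d$ passes, and each starts with $\varrho/4\ge t_0$. The balls $\mathbb B(c,\varrho)$ are nested, so the output $u$ belongs to all of them.

Consider a pass that increases $N_i$, with $c$ and $\varrho$ as at its start. Apply Lemma 4.1 with $u'=c+\frac{\omega\varrho}2e_i$, $e=\omega e_i$ and $t=\varrho/4$. The last such pass shows that the final counters satisfy

$$N_i\tau\le|s_i(u)|+4\eta,\qquad i=1,\dots,d,\tag{4.4}$$

which is trivial when $N_i=0$.

Now consider a pass that moves on from coordinate $i$. For each sign $\omega$, apply Lemma 4.1 with $u'=c+\frac{\omega\varrho}2e_i$, $e=-\omega e_i$ and $t=\varrho/2$. This gives

$$|g_i|\le(N_i+1)\tau+4\eta\qquad\text{for all }g\in\hat S(u).\tag{4.5}$$

Suppose that $\|\operatorname{grad}\psi_\sigma(x_u)\|\le\epsilon/8$. By (4.2) and (4.4),

$$\tau\|N\|\le\epsilon/8+\eta+4\eta\sqrt d<\epsilon/4=\tau\sqrt d.$$

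Thus $\sum_jN_j\le\sqrt d\,\|N\|<d$. The loop therefore ended with $i>d$, and (4.5) holds for every coordinate. Using (4.2) again, every element of $S(x_u)$ has norm at most $\tau\|N\|+\tau\sqrt d+4\eta\sqrt d+\eta<\epsilon$. ∎

### 4.3. Convergence analysis of ExManALA

We first bound the number of outer iterations and then the total number of calls.

**Lemma 4.4** (Outer iteration complexity). *With either option, **ExManALA** stops within $K$ iterations.*

*Proof.* Since $\|u^k\|\le r$, Lemma 3.4 and (4.2) give

$$\psi_\sigma(\tilde x^k)\ge\psi_\sigma(x^k)-\eta^2/\rho.\tag{4.6}$$

If the method does not stop, the ascent step gains at least $\epsilon^2/(128\rho)$. As $\eta\le\epsilon/16$, the net gain is at least $\epsilon^2/(256\rho)$. Proposition 2.2 and (4.3) give

$$\max_{\mathcal M}\psi_\sigma-\psi_\sigma(x^0)\le\Delta+\frac{\epsilon^2}{256\rho}<\frac{K\epsilon^2}{256\rho}.\tag{4.7}$$

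Hence fewer than $K$ ascent steps are taken. ∎

**Theorem 4.5** (Oracle complexity of **ExManALA**). *Suppose that Assumption 3.1 holds, and let $\hat x$ be the output of **ExManALA**.*

*(a) **Option I** makes at most $K=\mathcal O(1+\rho\Delta\epsilon^{-2})$ oracle calls, and $\max_{g\in S(\hat x)}\|g\|\le\epsilon$ with probability at least $1-p$.*

*(b) **Option II** makes at most $(4d+1)K$ oracle calls, and $\max_{g\in S(\hat x)}\|g\|\le\epsilon$ always.*

*Proof.* Part (b) follows from Lemmas 4.3 and 4.4. In part (a), failure requires $D(\tilde x^k)>7\epsilon/8$ for some $k<K$. Given the past, Lemma 4.2 and Markov's inequality bound the probability of this event by $88d\eta/(7\epsilon)\le p/K$. A union bound completes the proof. ∎

The conclusion is stronger than exact $\epsilon$-stationarity, since all Riemannian subgradients at $\hat x$ are small. In particular, $\hat x$ is an approximate directional stationary point for minimizing $-f-h\circ\mathcal A$, a problem for which ascent on $\varphi$ is the desired direction.

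### 4.4. The stochastic setting

Let $f(x)=\mathbb E_\xi f(x,\xi)$. As in [8], assume that $\nabla f(x,\xi)$ is unbiased, has variance at most $\delta^2$, and is $\ell_f$-Lipschitz in $x$. Put $q=\max\{1,\lceil\delta/\epsilon\rceil\}$ and $\gamma=\epsilon/(4\rho)$.

The method **StoManALA** runs $K$ iterations of **Option I** with $\eta=\epsilon/(88d)$, the corresponding $r,t_0,\sigma$, and no stopping test. It estimates $\nabla f(\tilde x^k)$ by a vector $v^k$ as in [9]:

- If $q$ divides $k$, then $v^k$ is the mean of $\nabla f(\tilde x^k,\xi)$ over $128q^2$ fresh samples.
- Otherwise, $v^k-v^{k-1}$ is the mean of $\nabla f(\tilde x^k,\xi)-\nabla f(\tilde x^{k-1},\xi)$ over $32q$ fresh samples.

With the convention $0/0=0$, the update is

$$g^k=P_{\tilde x^k}\big(v^k+\mathcal A^*\nabla h_\sigma(\mathcal A\tilde x^k)\big),\qquad x^{k+1}=\mathcal R_{\tilde x^k}(\gamma g^k/\|g^k\|).$$

The output $\hat x$ is drawn uniformly from $\tilde x^0,\dots,\tilde x^{K-1}$.

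**Theorem 4.6** (Oracle complexity of **StoManALA**). *Under these assumptions and Assumption 3.1, $\mathbb E\max_{g\in S(\hat x)}\|g\|\le\epsilon$. The method uses $K=\mathcal O(\epsilon^{-2})$ proximal calls and at most $128q^2+160qK=\mathcal O(\epsilon^{-3})$ samples.*

*Proof.* By (4.2), $r\le\eta/\rho\le\gamma$. Hence $\ell_f\|\tilde x^k-\tilde x^{k-1}\|\le2\alpha\ell_f\gamma\le\epsilon/2$. Between restarts, the error $\theta^k=v^k-\nabla f(\tilde x^k)$ is a martingale, so

$$\mathbb E\|\theta^k\|^2\le\frac{\delta^2}{128q^2}+q\cdot\frac{\epsilon^2/4}{32q}\le\frac{\epsilon^2}{64}.$$

Lemma 3.4 and (4.6) give

$$\psi_\sigma(x^{k+1})-\psi_\sigma(x^k)\ge\gamma\big(\|\operatorname{grad}\psi_\sigma(\tilde x^k)\|-2\|\theta^k\|\big)-\frac{\rho\gamma^2}2-\frac{\eta^2}\rho.$$

Averaging over $k$ and using (4.7), we obtain

$$\mathbb E\|\operatorname{grad}\psi_\sigma(\hat x)\|\le\frac\epsilon{64}+\frac\epsilon4+\frac\epsilon8+\frac{4\eta^2}\epsilon\le\frac\epsilon2.$$

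Lemma 4.2 gives $\mathbb E\,D(\hat x)\le\epsilon/8$, which proves the first claim. The number of samples is at most $128q^2\lceil K/q\rceil+32qK$. ∎

## 5. Lower bounds

In this section $\mathcal A=I$. A *query* returns $(f(w),\nabla f(w))$, or $h(w)$, or $\operatorname{prox}_{\gamma h}(w)$, for any chosen $w\in\mathbb R^n$ and $\gamma>0$. We write $\nu(y)=\sqrt{1+\|y\|^2}$. This function is 1-Lipschitz and satisfies $\nabla^2\nu(y)\succeq\nu(y)^{-3}I$.

### 5.1. Chain functions on the sphere

Let $\mathbb S$ be the unit sphere of $\mathbb R^n$. Fix smooth, odd, nondecreasing functions $\Theta$ and $\Phi$ on $\mathbb R$ such that:

- $\Theta=0$ on $[-1,1]$ and $\Theta=1$ on $[2,\infty)$;
- $\Phi(s)=s$ on $[-2,2]$ and $\Phi=3$ on $[4,\infty)$.

Let $\Psi=|\Theta|$, which is smooth and satisfies $\Psi'(s)=\operatorname{sign}(s)\Theta'(s)$. Let $\chi:\mathbb R^n\to[0,1]$ be a fixed smooth function of $\|y\|$, equal to 1 for $\|y\|\le2$ and to 0 for $\|y\|\ge3$.

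Given $\lambda>0$ and orthonormal vectors $v_1,\dots,v_t$, put $\pi_j(y)=\langle v_j,y\rangle/\lambda$ and $\pi_0\equiv2$. For $\omega\in\{\pm1\}^t$, define

$$F_t=\lambda^2\chi\sum_{j=1}^t\big[\Psi(\pi_{j-1})\Phi(\pi_j)+3\Theta(\pi_j)\big],\qquad F_{t,\omega}=\lambda^2\chi\sum_{j=1}^t\big[\omega_j\Psi(\pi_{j-1})\Phi(\pi_j)+3\Psi(\pi_j)\big].$$

**Lemma 5.1.** *There is an absolute constant $C_0\ge1$ such that the following hold whenever $\lambda\sqrt t\le1/(4C_0)$.*

*(i) Each of these functions $F$ satisfies $\|\nabla F\|\le1/4$ and $\|\nabla^2F\|\le C_0$ on $\mathbb R^n$.*

*(ii) Let $x\in\mathbb S$ with $|\pi_t(x)|<2$, and let $j$ be the first index with $|\pi_j(x)|<2$. Then $\|P_x\nabla F_t(x)\|\ge\lambda/2$. If $\omega_j\pi_j(x)\ge-1$, then also $\|P_x\nabla F_{t,\omega}(x)\|\ge\lambda/2$.*

*Proof.* Write $F=\lambda^2\chi W(\pi_1,\dots,\pi_t)$. Then $|W|\le6t$, the partial derivatives of $W$ are bounded by an absolute constant, and $\nabla^2W$ is tridiagonal with bounded entries. For $\lambda\sqrt t\le1$, the product rule gives $\|\nabla F\|\le C_0\lambda\sqrt t$ and $\|\nabla^2F\|\le C_0$. This proves (i).

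In (ii), we have $\Psi(\pi_{j-1})=\Phi'(\pi_j)=1$ at $x$. Set $\pi_{t+1}=0$. For $F_t$,

$$\partial_jW=1+3\Theta'(\pi_j)+\Psi'(\pi_j)\Phi(\pi_{j+1})\ge1.$$

For $F_{t,\omega}$, the hypothesis gives $\omega_j\Psi'(\pi_j)\ge0$, so

$$\omega_j\partial_jW=1+\omega_j\Psi'(\pi_j)\big(3\pm\Phi(\pi_{j+1})\big)\ge1.$$

In both cases, $|\langle P_x\nabla F(x),v_j\rangle|\ge\lambda|\partial_jW|-\|\nabla F(x)\|\,|\langle x,v_j\rangle|\ge\lambda/2$. ∎

We also use the standard bound for spherical caps [1, Lemma 2.2]. If $v$ is uniform on the unit sphere of a subspace of dimension at least $n/2$, and $\|y\|\le3$, it gives

$$\mathbb P(|\langle v,y\rangle|\ge\lambda)\le2e^{-n\lambda^2/36}.\tag{5.1}$$

### 5.2. Optimality of ManALA and ExManALA

**Theorem 5.2.** *There are absolute constants $c,C>0$ such that the following hold for $\epsilon\le c$, $n\ge C\epsilon^{-2}\log(1/\epsilon)$ and $\mathcal M=\mathbb S$.*

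*(a) For every randomized algorithm making at most $c\epsilon^{-2}$ queries, there is an instance with $h=0$ on which the output is an $\epsilon$-KKT point with probability at most $1/2$.*

*(b) For every deterministic algorithm making at most $cn\epsilon^{-2}$ queries, there is an instance with $f=0$ and polyhedral $h$ on which the output is not exact $\epsilon$-stationary.*

*In both cases $\ell_f,\ell_h,\rho,\Delta\le C$.*

*Proof.* Let $\lambda=5\epsilon$ and $T=\lfloor(4C_0\lambda)^{-2}\rfloor$. For suitable $c$ and $C$, we have $2\le T\le n/4$ and $2n^2e^{-n\lambda^2/36}\le1/2$.

(a) Let $v_1,\dots,v_T$ be a uniformly random orthonormal frame, and let $f=F_T$. Fix the seed of the algorithm. We may assume that it makes $T-1$ queries to $f$, at $w_1,\dots,w_{T-1}$, and returns $w_T\in\mathbb S$.

Consider the auxiliary run in which the $k$-th query is answered using $F_k$. In this run, $w_k$ depends only on $v_1,\dots,v_{k-1}$. By (5.1), with probability at least $1/2$ we have $|\pi_j(w_k)|<1$ whenever $j\ge k$ and $\|w_k\|\le3$. On this event $F_T=F_k$ near each $w_k$, so the auxiliary run is the true run. Lemma 5.1 then gives $\|\operatorname{grad}f(w_T)\|\ge\lambda/2>2\epsilon$. An $\epsilon$-KKT point with $h=0$ has $\|\operatorname{grad}f\|\le2\epsilon$. Averaging over the seed yields a frame with the required property.

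(b) We construct a resisting oracle against an algorithm making at most $(T-1)B$ queries, where $B=\lfloor n/4\rfloor$.

*Step 1: admissible functions.* Let $C_1=32(C_0+1)$. For $t\le T$, call $H$ *$t$-admissible* if

$$H=\max_{\omega\in\{\pm1\}^t}q_\omega,\qquad q_\omega=C_1\nu+F_{t,\omega}+E_\omega,$$

where each $E_\omega$ is smooth, is supported in $\mathbb B(0,3)$, and satisfies

$$\sup|E_\omega|<\lambda^2,\qquad\sup\|\nabla E_\omega\|<\lambda/4,\qquad\sup\|\nabla^2E_\omega\|<1.\tag{5.2}$$

Every $q_\omega$ has a positive definite Hessian. Thus $H$ is strictly convex, and it is $(C_1+1)$-Lipschitz. We claim that

$$x\in\mathbb S,\ \ |\pi_t(x)|<2,\ \ q_\omega(x)=H(x)\quad\Longrightarrow\quad\|P_x\nabla q_\omega(x)\|>\lambda/4>\epsilon.\tag{5.3}$$

Let $j$ be as in Lemma 5.1(ii). If $\omega_j\pi_j(x)<-1$, then flipping $\omega_j$ increases $F_{t,\omega}(x)$ by more than $2\lambda^2$. By (5.2), this contradicts $q_\omega(x)=H(x)$. Hence Lemma 5.1(ii) applies, and (5.3) follows from (5.2) and $P_x\nabla\nu(x)=0$.

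The *base point* of a value query is its argument, and the base point of a proximal query is its answer. Divide the queries into phases $t=1,2,\dots$ of $B$ queries each. During phase $t$, the oracle maintains a $t$-admissible $H$ with three properties:

1. All answers given so far are correct for $H$.
2. No proximal answer lies on $\mathbb S$.
3. Every base point $y$ of an earlier phase with $\|y\|\le3$ satisfies $|\pi_t(y)|<1$.

It starts with any unit vector $v_1$ and with $E_\omega=0$.

*Step 2: answering a query.* The oracle answers according to $H$, unless a proximal query $(w,\gamma)$ has $y=\operatorname{prox}_{\gamma H}(w)\in\mathbb S$. In that case, take a smooth function $b$ supported in $\mathbb B(y,1)$, equal to 1 near $y$ and to 0 near all base points other than $y$. For $s=\theta y$ with $\theta>0$, set

$$\tilde q_\omega(u)=q_\omega(u-b(u)s)+b(u)\big[H(y)-H(y-s)-\langle s,u-y\rangle/\gamma\big].$$

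The difference $\tilde q_\omega-q_\omega$ is supported in $\mathbb B(y,1)$ and tends to zero in $C^2$ as $\theta\to0$. Since the inequalities (5.2) are strict, $\tilde H=\max_\omega\tilde q_\omega$ is $t$-admissible for small $\theta$.

We have $\tilde H(y)=H(y)$, and $\tilde H=H$ near every other base point. By property 2, $y$ is not an earlier proximal answer. Convexity therefore shows that all earlier answers are correct for $\tilde H$. For small $\theta$, we also have $b=1$ near $y+s$, and so

$$\partial\tilde H(y+s)=\partial H(y)-s/\gamma\ni(w-y-s)/\gamma.$$

Thus $\operatorname{prox}_{\gamma\tilde H}(w)=(1+\theta)y\notin\mathbb S$. The oracle returns this point and replaces $H$ by $\tilde H$.

*Step 3: ending a phase.* When phase $t\le T-1$ ends, or when the algorithm stops in it, choose a unit vector $v_{t+1}$ orthogonal to $v_1,\dots,v_t$, to the base points of phase $t$, and to the output if there is one. These conditions leave a subspace of dimension at least $n/2$. There are at most $n^2$ base points in total. By (5.1), we can also arrange that $|\pi_{t+1}(y)|<1$ for every base point with $\|y\|\le3$.

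Set $E_{(\omega,\pm1)}=E_\omega$. The resulting $(t+1)$-admissible function is

$$H+\lambda^2\chi\big[\Psi(\pi_t)\,|\Phi(\pi_{t+1})|+3\Psi(\pi_{t+1})\big].$$

The added term is nonnegative. It vanishes at the base points of phase $t$, where $\pi_{t+1}=0$. It vanishes at earlier base points by property 3 and the choice of $v_{t+1}$. All reported values and proximal points are therefore preserved, and properties 1–3 continue to hold.

*Step 4: the instance.* Let $x\in\mathbb S$ be the output, and let $H$ be the function obtained from the last application of Step 3. The last chain coordinate of $x$ is zero. By (5.3), there is $\zeta\in\partial H(x)$ with $\|P_x\zeta\|>\epsilon$. Let $h$ be the maximum of the following supporting affine functions of $H$:

- $H(x)+\langle\zeta,\cdot-x\rangle$;
- $H(y)+\langle(w-y)/\gamma,\cdot-y\rangle$, for each proximal query $(w,\gamma)$ with answer $y$;
- one supporting function at each value query point different from $x$.

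Then $h$ is polyhedral and $(C_1+1)$-Lipschitz, and all answers are correct for $h$. Hence the algorithm returns $x$ on this instance. By property 2 and strict convexity of $H$, only the first affine function is active at $x$. Thus $S(x)=\{P_x\zeta\}$, and $x$ is not exact $\epsilon$-stationary. Finally, $(T-1)B\ge cn\epsilon^{-2}$ for small $c$. ∎

### 5.3. Exact stationarity with descent

A global minimizer is an exact stationary point with $\varphi(x)\le\varphi(x^0)$, so the task below always has a solution. We place no bound on the number of queries. Randomized algorithms are assumed to be measurable.

**Theorem 5.3.** *Let $\mathcal M$ satisfy Assumption 3.1, let $x^0\in\mathcal M$, and let $f=0$. There are $\delta_0>0$ and convex 3-Lipschitz functions $h_a$, $a\in[0,1)$, with the following property. Say that an algorithm succeeds on $h_a$ if it stops after finitely many queries and returns an exact $\frac14$-stationary point $x$ with $h_a(x)\le h_a(x^0)+\delta_0$. Then:*

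*(a) A deterministic algorithm succeeds for at most countably many $a$.*

*(b) A randomized algorithm succeeds with probability zero for almost every $a$.*

*Proof. Step 1: the construction.* Translate so that $x^0=0$. Compactness implies $d<n$, so there are a unit tangent vector $e_T$ and a unit normal vector $e_N$ at $0$. Let $e=(e_T+e_N)/\sqrt2$ and $\Pi=I-ee^\top$. Then $\|\Pi v\|\ge\|v\|/\sqrt2$ for $v\in T_0\mathcal M$. Secant directions near $0$ approach $T_0\mathcal M$, so there is $r\in(0,1/16]$ such that

$$\|\Pi(x-x')\|\ge\tfrac12\|x-x'\|,\qquad\|(I-P_x)(x-x')\|\le\tfrac1{48}\|x-x'\|\tag{5.4}$$

for all $x,x'\in\mathcal M\cap\mathbb B(0,r)$. Put $\delta_0=(\sqrt{1+r^2}-1)/2$.

Take a short initial piece of a smooth curve in $\mathcal M$ that leaves $0$ in the direction $e_T$. For every sufficiently small $L\in(0,r]$, this gives an $L$-Lipschitz curve $c:[0,1]\to\mathcal M$ with $c(0)=0$ such that

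$$\langle e,c(a)\rangle\quad\text{and}\quad\langle e,c(a)\rangle/\nu(c(a))\quad\text{are strictly increasing in }a.\tag{5.5}$$

Let $a_j=8^{-j}\lfloor8^ja\rfloor$ and $c_j=c(a_j)$. Both $\|c_{j+1}-c_j\|$ and $\|c(a)-c_j\|$ are at most $L8^{-j}$. Fix a smooth function $b$ equal to 1 on $\mathbb B(0,1/2)$ and supported in $\mathbb B(0,1)$. Define

$$\Gamma_a(y)=\sum_{j=0}^\infty b\big(2^j(y-c_j)\big)(c_{j+1}-c_j),\qquad h_a(y)=\|\Pi(y-\Gamma_a(y))\|+\nu(y).$$

The $j$-th term has $C^2$ norm $\mathcal O(L2^{-j})$. For small $L$, uniformly in $a$, the map $\Gamma_a$ is therefore $C^2$, is supported in $\mathbb B(0,2)$, and satisfies

$$\|\Gamma_a\|\le\delta_0,\qquad\|D\Gamma_a\|\le1/16,\qquad\|D^2\Gamma_a\|\le5^{-3/2}.$$

Hence $h_a$ is 3-Lipschitz. It is convex, being the maximum over $\|v\|\le1$ of the convex functions $\langle\Pi v,y-\Gamma_a(y)\rangle+\nu(y)$.

Each cutoff in the series equals 1 near $c(a)$. Thus $\Gamma_a(c(a))=c(a)$ and $D\Gamma_a(c(a))=0$. The supports of the cutoffs shrink to $c(a)$, and $\Gamma_{a_J}$ is the sum of the terms with $j<J$. Consequently,

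$$y\ne c(a)\quad\Longrightarrow\quad h_a=h_{a_J}\text{ near }y\text{ for all sufficiently large }J.\tag{5.6}$$

*Step 2: a successful output equals $c(a)$.* If $h_a(x)\le h_a(0)+\delta_0$, then $\nu(x)\le1+2\delta_0$, so $\|x\|\le r$. Let $x\in\mathcal M\cap\mathbb B(0,r)$, $\zeta\in\partial h_a(x)$ and $\bar c=c(a)$. The function $\nu$ is $r$-Lipschitz on $\mathbb B(0,r)$. Convexity and (5.4) give

$$\langle\zeta,x-\bar c\rangle\ge h_a(x)-h_a(\bar c)\ge\big(\tfrac12-\tfrac1{16}-r\big)\|x-\bar c\|\ge\tfrac38\|x-\bar c\|.$$

Since $\|\zeta\|\le3$, the second inequality in (5.4) yields

$$\langle P_x\zeta,x-\bar c\rangle\ge\tfrac5{16}\|x-\bar c\|.\tag{5.7}$$

So $x$ is not exact $\frac14$-stationary unless $x=\bar c$.

*Step 3: each query can find $c(a)$ for at most one $a$.* Say that a proximal query $(w,\gamma)$ *hits* $a$ if $\operatorname{prox}_{\gamma h_a}(w)=c(a)$. A value query or an output hits $a$ if its point is $c(a)$.

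Since $\Pi e=0$ and $D\Gamma_a(\bar c)=0$, the function $s\mapsto h_a(\bar c+se)$ is differentiable at $0$, with derivative $\langle e,\bar c\rangle/\nu(\bar c)$. Every subgradient at $\bar c$ has this component along $e$. A proximal query that hits $a$ must therefore satisfy

$$\langle e,w\rangle=\langle e,c(a)\rangle+\gamma\,\langle e,c(a)\rangle/\nu(c(a)).$$

By (5.5), this holds for at most one $a$. Since $c$ is injective, value queries and outputs also hit at most one $a$.

*Step 4: counting.* Fix a deterministic algorithm. Run it on each $h_{a'}$ for which $a'$ has a finite expansion in base 8. Let $\mathcal E$ be the set of all $a$ hit by a query or output in one of these countably many runs. By Step 3, $\mathcal E$ is countable.

Suppose that the algorithm succeeds on $h_a$. By Step 2, its run contains a first query or output that hits $a$. The finitely many earlier queries to $h_a$ have base points different from $c(a)$. By (5.6) and convexity, their answers are also correct for $h_{a_J}$ when $J$ is large. The run on $h_{a_J}$ thus contains the same query or output, so $a\in\mathcal E$. This proves (a). Applying (a) to each seed and using Fubini's theorem proves (b). ∎

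**Remark 5.4.** On the sphere, the construction can force an algorithm almost to the global maximum. Add $f(x)=\frac\Lambda2\|x-x^0\|^2$ with $\Lambda$ large, and take $L\le1/(32\Lambda)$. Since

$$\langle P_x\nabla f(x),x-\bar c\rangle\ge\Lambda\|P_x(x-\bar c)\|^2-\Lambda L\|x-\bar c\|,$$

inequality (5.7) holds for the elements of $S(x)$ with $9/32$ in place of $5/16$. Every exact $\frac14$-stationary point has $\|\operatorname{grad}f\|\le13/4$, so it lies within $\mathcal O(1/\Lambda)$ of $x^0$ or of its antipode. Near $x^0$, the only candidate is $c(a)$, which cannot be found by Steps 3 and 4. All other such points, including the global maximizer, lie near the antipode. Their values are within $\mathcal O(1/\Lambda)$ of $\max_{\mathcal M}\varphi$, while the oscillation of $\varphi$ is at least $2\Lambda-6$.

## 6. Conclusions

On a compact submanifold, the relaxed KKT condition has oracle complexity $\Theta(\epsilon^{-2})$. Exact $\epsilon$-stationarity has the same randomized complexity and has deterministic complexity $\Theta(d\epsilon^{-2})$. It cannot be guaranteed in finite time once the objective must not increase. A complexity statement for (1.1) that is meant to describe minimization should therefore include both the relaxation and a descent requirement.

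Our results count oracle calls in exact arithmetic, and the penalty in **Option II** is exponentially large in $d$. Theorem 5.2 requires high dimension. Theorems 5.2(b) and 5.3 treat $h$ as a black box, so they do not restrict methods tailored to a known regularizer.
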